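# The Statistical Price of Clipping in Functional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional logistic regression can be protected against impulsive noise by scoring a curve $Z$ with $\int\rho[Z(\tau)W(\tau)]\,d\tau$, where $\rho$ is a hard saturation. Chamon, Eldar, and Ribeiro proposed this classifier and showed that it can be trained through duality. We ask how much data it needs. For $\alpha$-Hölder curves and coefficients of bounded energy, we determine the minimax risk from $n$ samples up to constants. It equals that of the linear model when $\alpha<1/2$, is $n^{-2/3}\log n$ when $\alpha=1/2$, and is $n^{-(4\alpha+1)/(5\alpha+2)}$ when $1/2<\alpha\le1$. For smoother curves it stays at $n^{-5/7}$, even if all curves are straight lines. A sparse functional program attains these rates without knowing $\alpha$. We also find the minimax risk when only the support measure of $W$ is bounded, and show that a smooth saturation with bounded coefficients recovers the linear rate.

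**Index Terms.** Functional data analysis, robust classification, sparsity, minimax rates, metric entropy.

## I. Introduction

Heartbeats, spectra, and many other signals are naturally treated as curves, and the standard way to classify them is through an inner product with a functional coefficient [2]. A short burst of noise can move that inner product arbitrarily far. In finite dimensions, this weakness has been addressed by trimming [3], [4]. For curves, Chamon, Eldar, and Ribeiro [1, Sec. V-B] clip the integrand at a level $r$, so that corrupting a curve on a set of measure $\eta$ changes its score by at most $2r\eta$. They train this classifier with a sparse functional program (SFP), which they show has no duality gap.

The clipped and linear classifiers have the same parameter, a single function of time, and are similarly accurate on the clean data in [1]. One might therefore expect them to need the same number of samples. Existing theory does not decide the matter. Sharp rates are known for linear and generalized linear functional models [5]–[7], but rely on the score being linear in the curve. Fully nonparametric regression on curves can converge more slowly than any power of $n$ [8], and recent minimax theory for nonlinear classifiers assumes coordinatewise smoothness in a latent representation [9].

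Two lines of work are closer. The clipped score is a continuously additive model $\int G(\tau,Z(\tau))\,d\tau$ [10], [11]. Minimax rates for such models are given in [12], provided $G$ lies in a reproducing kernel Hilbert space and an associated operator has a prescribed eigenvalue decay. Here $G$ has corners in one variable and no regularity in the other. The clipped score is also a shallow ReLU network. For inputs in $\mathbb R^d$, variation balls of such networks have minimax rate $n^{-(d+3)/(2d+3)}$ up to logarithms [13], [14]. This tends to $n^{-1/2}$ as $d$ grows, and our inputs are infinite dimensional.

In this work, we determine the sample complexity of the clipped model, which to our knowledge has not been studied. After formulating the problem (Section II), we give the minimax rate for every smoothness of the curves (Theorem 1) and the rate obtained from sparsity alone (Theorem 3). Clipping leaves the rate unchanged exactly when the Hölder exponent is below the Brownian value $1/2$. The main step is a sharp computation of the metric entropy of the model (Section IV). We then draw consequences for interpolated time series and for the choice of saturation (Section V).

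We write $\mathbb I$ for the indicator function and $\|W\|_{L_0}$ for the Lebesgue measure of $\{W\ne0\}$. The norm of $L_2(Q)$ is $\|\cdot\|_Q$. The entropy $H(\epsilon,\mathcal K)$ is the logarithm of the least number of balls of radius $\epsilon$ that cover $\mathcal K$. For a class of functions, $H^*(\epsilon,\mathcal F)$ is the supremum of its $L_2(Q)$ entropy over finitely supported probability measures $Q$. Sums of sets are Minkowski sums. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ may depend on the fixed model parameters, but not on $n$, $\epsilon$, or the distribution of the data.

## II. Clipped functional models and their risk

### A. Clipped functional logistic regression

Fix $r>0$ and let $\rho(x)=\max\{-r,\min\{x,r\}\}$. A measurable coefficient $W:[0,1]\to\mathbb R$ gives a curve $Z$ the score
$$
f_W(Z)=\int_0^1\rho[Z(\tau)W(\tau)]\,d\tau. \tag{1}
$$
We observe $n$ independent pairs $(Z_i,y_i)$, where $Z_i$ has an unknown law $P$, $y_i\in\{0,1\}$, and
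$$
\Pr[y_i=1\mid Z_i]=\frac1{1+\exp[-f_W(Z_i)]}. \tag{2}
$$
We omit the intercept used in [1]. A bounded intercept adds $O(\log(1/\epsilon))$ to the entropy and does not affect Theorem 1.

The curves lie in the Hölder ball $\mathcal Z_\alpha$. With $l=\lceil\alpha\rceil-1$, this means that $Z,Z',\dots,Z^{(l)}$ are bounded by one in absolute value and that $|Z^{(l)}(\tau)-Z^{(l)}(\tau')|\le|\tau-\tau'|^{\alpha-l}$. The coefficient is restricted only through the two quantities penalized in [1]:
$$
\mathcal W=\{W:\|W\|_{L_2}\le R,\ \|W\|_{L_0}\le s\},\qquad \mathcal F=\{f_W:W\in\mathcal W\}.
$$
Our object of study is the minimax risk
$$
\mathsf R_n(\alpha,R,s)=\inf_{\hat f}\ \sup_{P,\ W\in\mathcal W}\ \mathbb E\|\hat f-f_W\|_P^2,
$$
where $\hat f$ ranges over all estimators and $P$ over all laws on $\mathcal Z_\alpha$.

The estimator we analyze is the SFP of [1] with the roles of fit and penalties exchanged:
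$$
\begin{aligned}
\underset{W}{\text{minimize}}\quad&\frac1n\sum_{i=1}^n\log\left[1+e^{(1-2y_i)f_W(Z_i)}\right]\\
\text{subject to}\quad&\|W\|_{L_2}\le R,\qquad\|W\|_{L_0}\le s.
\end{aligned}\tag{P}
$$
By a *solution* $\hat W$ we mean any feasible point, chosen measurably, whose value is within $1/n$ of the infimum.

### B. From entropy to risk

Let $\mathcal L(f)=\mathbb E\log[1+e^{(1-2y)f(Z)}]$. The logistic loss is 1-Lipschitz in the score. Its second derivative is at most $1/4$ and is bounded away from zero on bounded sets. Hence, if the labels follow (2) with score $f^\star$, then over any uniformly bounded class of scores
$$
\mathcal L(f)-\mathcal L(f^\star)\gtrsim\|f-f^\star\|_P^2. \tag{3}
$$
In that case the left-hand side is the Kullback–Leibler (KL) divergence per sample, and is at most $\|f-f^\star\|_P^2/8$. The following standard result reduces the risk to an entropy.

**Proposition 1.** *Let $A(\epsilon)=\epsilon^{-\gamma}\log^\kappa(e+1/\epsilon)$, with $0<\gamma<2$ and $\kappa\ge0$. Define $\epsilon_n$ by $n\epsilon_n^2=A(\epsilon_n)$, so that*
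$$
\epsilon_n^2\asymp(n^{-1}\log^\kappa n)^{2/(2+\gamma)}.
$$
*Let $\mathcal G$ be a class of scores that is bounded and separable in the uniform norm, with $H^*(\epsilon,\mathcal G)\lesssim A(\epsilon)$.*

*(i) Suppose (3) holds on $\mathcal G$ for some $f^\star$ in its uniform closure. If $\hat f$ minimizes the empirical logistic loss over $\mathcal G$ to within $1/n$, then $\mathbb E\mathcal L(\hat f)-\mathcal L(f^\star)\lesssim\epsilon_n^2$.*

*(ii) If also $H^*(\epsilon,\mathcal G)\gtrsim A(\epsilon)$ for small $\epsilon$, then the minimax risk over $\mathcal G$ is $\gtrsim\epsilon_n^2$ for large $n$.*

*Proof.* (i) Let $\phi(\delta)=C\int_0^\delta\sqrt{A(u)}\,du\asymp\delta\sqrt{A(\delta)}$, which is increasing and concave. By [21, Thm. 2.1], the expected oscillation of the $\sqrt n$-normalized empirical loss process over an $L_2(P)$ ball of radius $\delta$ is
$$
\lesssim\phi(\delta)\left[1+\frac{\phi(\delta)}{\delta^2\sqrt n}\right].
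$$
The loss is bounded, and by (3) the variance of the excess loss is at most a constant times its mean. Under these conditions, [22, Thm. 2] bounds the expected excess risk by a constant times $1/n+\delta_n^2$, where $\phi(\delta_n)=\sqrt n\,\delta_n^2$. Finally, $\delta_n\asymp\epsilon_n$.

(ii) We follow [23]. For a small constant $c$ and large $n$, there is a law $Q$ under which $\mathcal G$ contains a $c\epsilon_n$-separated set of log-cardinality $\gtrsim c^{-\gamma}A(\epsilon_n)$. Put the uniform prior on this set. Comparison with the uniform mixture over an $\epsilon_n$-cover bounds the mutual information between score and sample by $H^*(\epsilon_n,\mathcal G)+n\epsilon_n^2/8\lesssim A(\epsilon_n)$. Fano's inequality gives the claim once $c$ is small enough. ∎

## III. Minimax rates and their implications

### A. Minimax rates of the clipped model

Our main result covers all degrees of smoothness.

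**Theorem 1.** *Fix $r,R,\alpha\in(0,\infty)$ and $s\in(0,1]$. As $n\to\infty$,*
$$
\mathsf R_n(\alpha,R,s)\asymp
\begin{cases}
n^{-\frac{2\alpha+1}{2\alpha+2}},&0<\alpha<1/2,\\[2pt]
n^{-2/3}\log n,&\alpha=1/2,\\[2pt]
n^{-\frac{4\alpha+1}{5\alpha+2}},&1/2<\alpha\le1,\\[2pt]
n^{-5/7},&\alpha\ge1.
\end{cases}\tag{4}
$$
*Every solution of (P) attains this rate. Both statements remain true if the constraint $|W|\le\Gamma$ is added, for any $\Gamma\ge4r$. The lower bound $n^{-5/7}$ holds even if all curves are straight lines.*

The linear model achieves the first rate in (4) for every $\alpha$ (Proposition 2). Clipping thus costs a logarithm at $\alpha=1/2$ and a power of $n$ above it.

The reason is that the clipped model reads $W$ differently at different heights. Near height $z$, it responds to a perturbation of the curve with coefficient $W\,\mathbb I(|Wz|<r)$. A rapidly oscillating $W$ can therefore store a different linear classifier at each of $k$ heights. Details of the curve at time scale $1/m$ have amplitude $m^{-\alpha}$, so up to $k=m^\alpha$ heights can be kept apart. This gives $mk$ free signs whose joint effect on the score is $m^{-\alpha-1/2}/k$. The hardest choice is $k=1$ when $\alpha<1/2$ and $k=m^\alpha$ when $1/2<\alpha\le1$. At $\alpha=1/2$, all choices are equally hard and can be superposed. The next theorem makes this count rigorous.

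**Theorem 2.** *In the setting of Theorem 1, as $\epsilon\to0$,*
$$
H^*(\epsilon,\mathcal F)\asymp
\begin{cases}
\epsilon^{-\frac2{2\alpha+1}},&0<\alpha<1/2,\\[2pt]
\epsilon^{-1}\log^{3/2}(1/\epsilon),&\alpha=1/2,\\[2pt]
\epsilon^{-\frac{2\alpha+2}{4\alpha+1}},&1/2<\alpha\le1,\\[2pt]
\epsilon^{-4/5},&\alpha\ge1.
\end{cases}\tag{5}
$$
*The lower bounds use only coefficients with $|W|\le4r$, and the last one uses only straight lines.*

*Proof.* See Section IV. ∎

*Proof of Theorem 1.* The scores are bounded by $r$ and satisfy
$$
|f_W(Z)-f_W(\tilde Z)|\le R\|Z-\tilde Z\|_\infty. \tag{6}
$$
Since $\mathcal Z_\alpha$ is compact in the uniform norm, $\mathcal F$ has compact uniform closure. Apply Proposition 1 with (3) and (5). ∎

The upper bound does not require the model to be correct. This follows from the same convexity that gives strong duality in [1].

**Corollary 1.** *For any law of $(Z,y)$ on $\mathcal Z_\alpha\times\{0,1\}$, the excess risk $\mathbb E\mathcal L(f_{\hat W})-\inf_{W\in\mathcal W}\mathcal L(f_W)$ is at most a constant times the rate in (4).*

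*Proof.* Take $W_0,W_1\in\mathcal W$, $t\in[0,1]$, and a finite net of $\mathcal Z_\alpha$. Consider the vector measure with densities $W_i^2$, $\mathbb I(W_i\ne0)$, and $\rho(ZW_i)$, for $i=0,1$ and $Z$ in the net. As in [1, Lemma 2], Lyapunov's convexity theorem gives a set carrying the fraction $t$ of each component. The coefficient equal to $W_1$ on that set and to $W_0$ elsewhere lies in $\mathcal W$, and its score on the net is $tf_{W_1}+(1-t)f_{W_0}$.

By (6), the closure of $\mathcal F$ is therefore convex. Strong convexity of the loss on $[-r,r]$ yields (3) for the minimizer $f^\star$ of $\mathcal L$ over this closure. Proposition 1(i) applies. ∎

### B. Sparsity without shrinkage

In a linear functional model, the $L_0$ constraint alone gives no control. Any finite set of linearly independent analytic curves can be assigned arbitrary scores by a coefficient supported on an arbitrarily short interval. After clipping, sparsity is enough to learn, but smoothness of the curves no longer helps.

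**Theorem 3.** *For all $\alpha>0$, $s\in(0,1]$, and $n\ge1$,*
$$
\mathsf R_n(\alpha,\infty,s)\asymp\min\left\{s^2,\ s\sqrt{\frac{\log(e/s)}n}\right\},
$$
*with constants depending only on $r$. Every solution of (P) with $R=\infty$ attains this rate.*

*Proof.* See Appendix B. ∎

In particular, taking $s=1$ shows that maximum likelihood over all measurable coefficients converges at rate $n^{-1/2}$.

## IV. Computing the entropy of the clipped model

This section proves Theorem 2.

### A. Upper bounds

Since $\mathcal Z_\alpha\subset\mathcal Z_1$ for $\alpha>1$, assume $\alpha\le1$. Fix a finitely supported $Q$, so that $L_2(Q)$ is a Euclidean space, and let $\boldsymbol g$ be a standard Gaussian vector in it. The width $w(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}\langle\boldsymbol g,v\rangle$ is additive under Minkowski sums. The inequalities of Sudakov and Dudley [24] state that, with absolute constants,
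$$
H(\epsilon,\mathcal K)\lesssim\frac{w(\mathcal K)^2}{\epsilon^2},\qquad w(\mathcal K)\lesssim\int_0^{\operatorname{diam}\mathcal K}\sqrt{H(u,\mathcal K)}\,du. \tag{7}
$$

We first bound the entropy of a sum. For $N$ summands of equal size, the lemma below gains a factor $\sqrt N$ over covering them separately, without any orthogonality. The gain is analogous to that in [15]. Gaussian processes were used to bound the entropy of convex hulls in [16].

**Lemma 1.** *If $H(u,\mathcal K_i)\le a_i/u$ for all $u>0$ and $i=1,\dots,N$, then, with an absolute constant,*
$$
H\Big(\epsilon,\sum_i\mathcal K_i\Big)\lesssim\frac1\epsilon\Big(\sum_ia_i^{2/3}\Big)^{3/2}.
$$

*Proof.* We may assume all $a_i>0$. Let $S=\sum_ia_i^{2/3}$ and $u_i=ta_i^{1/3}$ for some $t>0$. Split $\mathcal K_i$ into at most $e^{a_i/u_i}$ pieces of radius $u_i$. By (7), each piece has width $\lesssim\sqrt{a_iu_i}=\sqrt t\,a_i^{2/3}$.

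There are at most $e^{S/t}$ ways to choose one piece from each set. Each resulting sum has width $\lesssim\sqrt t\,S$, and hence entropy $\lesssim tS^2/\epsilon^2$. The total is $\lesssim S/t+tS^2/\epsilon^2$. Take $t=\epsilon/\sqrt S$. ∎

Next, we decompose the score by time scale. For $j\ge0$, let $Z_{[j]}$ be the step function whose value on each dyadic interval of length $2^{-j}$ is the value of $Z$ at the left endpoint, rounded toward zero to a multiple of $2^{-j\alpha}$. Set $Z_{[-1]}=0$. Then
$$
\|Z-Z_{[j]}\|_\infty\le2\cdot2^{-j\alpha},\qquad\|Z_{[j]}-Z_{[j-1]}\|_\infty\le6\cdot2^{-j\alpha}.
$$
By (6), $\mathcal F\subset\sum_{j\ge0}\mathcal D_j$, where
$$
\mathcal D_j=\{Z\mapsto f_W(Z_{[j]})-f_W(Z_{[j-1]}):\|W\|_{L_2}\le R\}.
$$

**Lemma 2.** *Let $m=2^j$. Then*

*(a) $w(\mathcal D_j)\lesssim m^{-\alpha}$;*

*(b) $H(\epsilon,\mathcal D_j)\lesssim m^{1/2-\alpha}/\epsilon$ for all $\epsilon>0$;*

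*(c) $\mathcal D_j$ lies in a subspace of dimension $\lesssim m^{1+\alpha}$.*

*Proof.* Let $I$ be a dyadic interval of length $1/m$, and let $z_0,z_1$ be the values of $Z_{[j-1]},Z_{[j]}$ on it. The contribution of $I$ to an element of $\mathcal D_j$ is
$$
\int_{z_0}^{z_1}g(|z|)\,dz,\qquad\text{where}\quad g(u)=\int_IW(\tau)\,\mathbb I\big(u|W(\tau)|<r\big)\,d\tau. \tag{8}
$$
Separating the signs of $W$ shows that $g$ is a difference of two non-increasing functions with values in $[0,a_I]$, where $a_I=\int_I|W|$. Let $\mathcal K_I$ be the set of maps $Z\mapsto\int_{z_0}^{z_1}g(|z|)\,dz$, where $g$ is any difference of two non-increasing $[0,1]$-valued functions. The element of $\mathcal D_j$ given by $W$ then lies in $\sum_Ia_I\mathcal K_I$, and
$$
\sum_Ia_I\le R,\qquad\sum_Ia_I^2\le R^2/m.
$$

Let $Q_I$ be the law of $|z|$ when $Z\sim Q$ and $z$ is uniform between $z_0$ and $z_1$. By Jensen's inequality, the linear map sending $g$ to the first integral in (8) has norm at most $6m^{-\alpha}$ from $L_2(Q_I)$ to $L_2(Q)$. Monotone $[0,1]$-valued functions have $L_2$ entropy at most $C/u$ at radius $u$, under every probability measure [25, Thm. 2.7.5]. Therefore
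$$
H(u,\mathcal K_I)\lesssim m^{-\alpha}/u,\qquad\sup_{v\in\mathcal K_I}\|v\|_Q\le6m^{-\alpha}. \tag{9}
$$

(a) Let $M_I=\sup_{v\in\mathcal K_I}\langle\boldsymbol g,v\rangle$. Its mean is $\lesssim m^{-\alpha}$ by (7) and (9), and its variance is at most $36m^{-2\alpha}$ by the Gaussian Poincaré inequality. The Cauchy–Schwarz inequality gives
$$
w(\mathcal D_j)\le R\Big(\frac1m\sum_I\mathbb EM_I^2\Big)^{1/2}\lesssim m^{-\alpha}.
$$

(b) Round each $a_I$ up to a multiple of $R/m$, which only enlarges $a_I\mathcal K_I$. The rounded values sum to at most $2R$, so there are at most $\binom{3m}m\le8^m$ possible vectors of them. For each vector, Hölder's inequality gives $(\sum_Ia_I^{2/3})^{3/2}\le2R\sqrt m$. Lemma 1 and (9) yield
$$
H(\epsilon,\mathcal D_j)\lesssim m+m^{1/2-\alpha}/\epsilon.
$$
This proves (b) when $\epsilon\le m^{-1/2-\alpha}$. For larger $\epsilon$, (a) and (7) give $H(\epsilon,\mathcal D_j)\lesssim m^{-2\alpha}/\epsilon^2\le m^{1/2-\alpha}/\epsilon$.

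(c) The contribution (8) is a function of $z_1$ minus a function of $z_0$. Each of these variables takes $O(m^\alpha)$ values, and there are $m$ intervals. ∎

We now sum over scales. Elements of $\mathcal D_j$ are bounded by $6R2^{-j\alpha}$, so all but finitely many scales can be discarded at the cost of an error $\epsilon$. Constant factors in the covering radius do not affect (5).

*The case $\alpha\le1/2$.* Choose $j_0$ with $2^{j_0}\asymp\epsilon^{-2/(2\alpha+1)}$. By Lemma 2(a) and (7),
$$
H\Big(\epsilon,\sum_{j>j_0}\mathcal D_j\Big)\lesssim2^{-2j_0\alpha}/\epsilon^2\asymp2^{j_0}.
$$
By Lemmas 1 and 2(b),
$$
H\Big(\epsilon,\sum_{j\le j_0}\mathcal D_j\Big)\lesssim\frac1\epsilon\Big(\sum_{j\le j_0}2^{j(1-2\alpha)/3}\Big)^{3/2}.
$$
This is of order $2^{j_0}$ if $\alpha<1/2$, and of order $j_0^{3/2}/\epsilon$ if $\alpha=1/2$.

*The case $\alpha>1/2$.* Let $u_j=2^{-j(2\alpha+1/2)}$, and let $j_0$ be the last index with $u_{j_0}\ge\epsilon$. Lemmas 1 and 2(b) give
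$$
H\Big(\epsilon,\sum_{j>j_0}\mathcal D_j\Big)\lesssim2^{j_0(1/2-\alpha)}/\epsilon\asymp2^{j_0(1+\alpha)}.
$$
For $j\le j_0$, first cover $\mathcal D_j$ at radius $u_j$, which by Lemma 2(b) costs entropy $\lesssim2^{j(1+\alpha)}$. Then refine each ball to radius $2^{j-j_0}\epsilon$ inside the subspace of Lemma 2(c). The volume bound on covering numbers gives
$$
H(2^{j-j_0}\epsilon,\mathcal D_j)\lesssim2^{j(1+\alpha)}(1+j_0-j).
$$
These radii sum to at most $2\epsilon$, and the entropies sum to $\lesssim2^{j_0(1+\alpha)}\asymp\epsilon^{-(2\alpha+2)/(4\alpha+1)}$. This proves the upper bounds in (5).

### B. Lower bounds

Fast oscillations let one coefficient imitate a mixture of coefficients, as with the chattering controls of [27]. For a function $G(\tau,z)$, write $F_G(Z)=\int_0^1G(\tau,Z(\tau))\,d\tau$.

**Lemma 3.** *Let $\theta=\min\{rs,R^2/(4r)\}$. Suppose that*
$$
G(\tau,z)=\int_{[1/4,1]}\min(z,u)\,\nu_\tau(du),\qquad z\in[1/4,1], \tag{10}
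$$
*where $\tau\mapsto\nu_\tau$ is a step function whose values are signed measures of total variation at most $\theta$. Then, on the curves in $\mathcal Z_\alpha$ with values in $[1/4,1]$, $F_G$ is a uniform limit of scores $f_W$ with $W\in\mathcal W$ and $|W|\le4r$.*

*Proof.* Divide $[0,1]$ into short intervals on which $\nu_\tau$ is constant. On each, let $W$ take the values $\pm r/u$ with relative frequencies $(u/r)\nu_\tau^\pm(du)$, and the value zero for the remaining time. Then $\|W\|_{L_0}\le\theta/r\le s$ and $\|W\|_{L_2}^2\le4r\theta\le R^2$.

Since $(u/r)\rho(rz/u)=\min(z,u)$ and $\rho$ is odd, the average of $\rho[zW(\tau)]$ over each interval equals $G(\tau,z)$ for every fixed $z$. Both functions are Lipschitz in $z$, and the curves are equicontinuous. The error therefore vanishes uniformly as the intervals shrink. ∎

It thus suffices to find large separated families of functionals $F_G$. We index them by sign vectors and use the Varshamov–Gilbert bound [26, Lemma 2.9]: for $D\ge8$, there are at least $2^{D/8}$ vectors in $\{\pm1\}^D$ that differ pairwise in at least $D/8$ places. Each construction gives a sequence of separations with bounded consecutive ratios, which suffices because entropy is monotone.

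*A design for $\alpha\le1$.* Divide $[1/4,3/4]$ into $k$ equal cells, with midpoints $z_1,\dots,z_k$. Let $B(\cdot,i)$ be step functions such that, with $B(\cdot,k+1)=0$,
$$
\sum_{i=1}^k|B(\tau,i)-B(\tau,i+1)|\le\theta. \tag{11}
$$
Let $\nu_\tau$ have mass $B(\tau,i)-B(\tau,i+1)$ at the right endpoint of cell $i$. The function $G(\tau,\cdot)$ in (10) is then affine on cell $i$, with slope $B(\tau,i)$.

For an interval $I$ with left endpoint $t$, let
$$
\Lambda_I(\tau)=\sin\big(2\pi(\tau-t)/|I|\big)\,\mathbb I(\tau\in I),\qquad h_I=\operatorname{sign}\Lambda_I.
$$
Given a finite family $\mathcal I$ of intervals, let $Q$ be the law of
$$
Z=z_i+c\sum_{I\in\mathcal I}|I|^\alpha\xi_I\Lambda_I, \tag{12}
$$
where $i$ is uniform and the $\xi_I$ are independent uniform signs. If $Z$ stays in cell $i$, then $F_G(Z)$ is affine in the $\xi_I$. For two slope functions $B$ and $B'$, orthogonality of the signs then gives
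$$
\|F_G-F_{G'}\|_Q^2\ge\frac{c^2}k\sum_{I\in\mathcal I}\sum_{i=1}^k|I|^{2\alpha}b_{I,i}^2,\qquad b_{I,i}=\int(B-B')(\tau,i)\,\Lambda_I(\tau)\,d\tau. \tag{13}
$$

*The cases $\alpha<1/2$ and $1/2<\alpha\le1$.* Let $\mathcal I$ partition $[0,1]$ into $m$ equal intervals, and let $k\le m^\alpha$. With $c=1/(2\pi)$, the curves (12) lie in $\mathcal Z_\alpha$ and stay in their cells. For $\omega\in\{\pm1\}^{mk}$, put
$$
B_\omega(\tau,i)=\frac\theta{2k}\sum_I\omega_{I,i}h_I(\tau),
$$
which satisfies (11). Each differing sign gives $|b_{I,i}|=2\theta/(\pi mk)$. By (13), we obtain a family of log-cardinality $\gtrsim mk$ with separation $\gtrsim m^{-\alpha-1/2}/k$. The choices $k=1$ and $k=\lfloor m^\alpha\rfloor$ give the first and third lower bounds in (5).

*The case $\alpha=1/2$.* Here many time scales must contribute at full strength under the single budget (11). A Riesz product achieves this. The device comes from discrepancy theory and the two-dimensional small ball inequality [17]–[19], which also underlies the entropy $\epsilon^{-1}\log^{3/2}(1/\epsilon)$ of bivariate distribution functions [20].

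**Lemma 4.** *Let $\alpha=1/2$ and $q=32$. For every integer $L\ge1$, there are a law (12) on $\mathcal Z_{1/2}$, whose curves stay in their cells, and a family of slope functions satisfying (11), of log-cardinality $\gtrsim Lq^{3L}$, whose functionals $F_G$ are separated by $\gtrsim\sqrt L\,q^{-3L}$.*

*Proof.* See Appendix A. ∎

With $\epsilon\asymp\sqrt L\,q^{-3L}$, this gives entropy $\gtrsim L^{3/2}/\epsilon$, which is the second lower bound in (5).

*The case $\alpha\ge1$.* Let $P$ be the law of the line $Z(\tau)=\frac12+\frac14(a+b\tau)$, with $(a,b)$ uniform on $[0,1]\times[-\frac12,\frac12]$. These lines take values in $[1/4,1]$ and belong to every $\mathcal Z_\alpha$. Put
$$
G_\omega(\tau,z)=ck^{-5/2}\sum_{l=k}^{2k-1}\omega_l(\tau)\cos(8\pi lz),
$$
where each $\omega_l$ is $\pm1$-valued and constant on $k$ equal intervals. There are $k^2$ free signs.

Every $g\in C^2[1/4,1]$ satisfies
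$$
g(z)=g'(1)\min(z,1)+\big[4g(\tfrac14)-g'(\tfrac14)\big]\min(z,\tfrac14)-\int_{1/4}^1\min(z,u)g''(u)\,du.
$$
For $g=G_\omega(\tau,\cdot)$ we have $|g|+|g'|\lesssim c$, and orthogonality of the cosines gives $\|g''\|_{L_1}\le\|g''\|_{L_2[0,1]}\lesssim c$. Lemma 3 therefore applies for a small $c$ independent of $k$.

Let $d_l=\omega_l-\omega_l'$ and $\hat d_l(x)=\int_0^1d_l(\tau)e^{2\pi\mathrm ix\tau}d\tau$. Then
$$
F_{G_\omega}(Z)-F_{G_{\omega'}}(Z)=ck^{-5/2}\sum_l\operatorname{Re}\big[e^{2\pi\mathrm ila}\hat d_l(lb)\big].
$$
Averaging the square over $a$ and then over $b$ gives
$$
\|F_{G_\omega}-F_{G_{\omega'}}\|_P^2=c^2k^{-5}\sum_l\frac1{2l}\int_{-l/2}^{l/2}|\hat d_l(x)|^2dx.
$$
If $d_{l,t}$ denotes the $t$-th value of $d_l$, then
$$
|\hat d_l(x)|=\Big|\frac{\sin(\pi x/k)}{\pi x/k}\Big|\,\Big|\frac1k\sum_td_{l,t}e^{2\pi\mathrm ixt/k}\Big|.
$$
The first factor is at least $2/\pi$ for $|x|\le k/2$. By Parseval's identity on that interval, each integral above is at least $(4/\pi^2)\|d_l\|_{L_2}^2$. If $k^2/8$ signs differ, then $\sum_l\|d_l\|_{L_2}^2\ge k/2$.

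We obtain a family of log-cardinality $\gtrsim k^2$ with separation $\gtrsim k^{-5/2}$. Since it is finite, the law of large numbers lets us replace $P$ by a finitely supported law and keep half of the separation. Hence $H^*(\epsilon,\mathcal F)\gtrsim\epsilon^{-4/5}$, which completes the proof of Theorem 2. ∎

## V. Applications

### A. Interpolated time series

The electrocardiograms in [1] are turned into curves by linear interpolation. If the sampling times are fixed, such curves lie in a finite dimensional space, and linear logistic regression with bounded coefficients has risk $O(1/n)$.

The clipped model behaves differently. Interpolants with values and slopes bounded by one belong to $\mathcal Z_1$ and include the lines of Section IV-B. By Theorem 1, their minimax risk is of order $n^{-5/7}$, whatever the number of sampling times. With two sampling times, this is the exponent of ReLU networks on $\mathbb R^2$ [13], [14]. Theorem 1 shows that a single clipped inner product is already that hard to learn, and that allowing all Lipschitz curves makes it no harder.

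### B. Choosing the saturation

The robustness bound $2r\eta$ uses only $|\rho|\le r$, whereas the lower bounds of Section IV-B use the corners of $\rho$. When the coefficients are bounded, smoothing the corners restores the linear rate.

**Proposition 2.** *Let $\alpha>0$. In (1), suppose that either (a) $\rho$ is the identity and $\|W\|_{L_2}\le R$, or (b) $\rho$ is infinitely differentiable and $|W|\le\Gamma$. Then maximum likelihood over the corresponding class has risk $\lesssim n^{-(2\alpha+1)/(2\alpha+2)}$.*

*Proof.* By Proposition 1(i), it suffices to show $H^*\lesssim\epsilon^{-\gamma}$ for $\gamma=2/(2\alpha+1)$.

(a) This case is standard; compare [5], [6]. A space of piecewise polynomials of dimension $O(m)$ approximates all of $\mathcal Z_\alpha$ to within $O(m^{-\alpha})$. The ordered eigenvalues of the second moment operator of any $Q$ therefore satisfy $\sum_{l>m}\lambda_l\lesssim m^{-2\alpha}$, so that $\lambda_l\lesssim l^{-2\alpha-1}$. The scores lie in an ellipsoid with semi-axes $R\sqrt{\lambda_l}$, whose entropy is $\lesssim\epsilon^{-\gamma}$ [28].

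(b) Multiply $z\mapsto\rho(wz)$ by a smooth cutoff that equals one on $[-1,1]$ and is supported in $(-\pi,\pi)$. Its Fourier series gives $\rho(wz)=\sum_{l\ge1}c_l(w)\varphi_l(z)$ on $[-1,1]$, where the $\varphi_l$ list the sines and cosines by frequency. The numbers $\sup_{|w|\le\Gamma}|c_l(w)|$ decay faster than any power of $l$, while the Hölder norm of $\varphi_l\circ Z$ grows polynomially.

By (a), the maps $Z\mapsto\int c_l(W)\varphi_l(Z)\,d\tau$ form a class of entropy $\lesssim(a_l/\epsilon)^\gamma$, with $a_l$ decaying faster than any power. Cover the $l$-th class at radius $\epsilon/(2l^2)$ and sum over $l$. ∎

Thus, under a common bound $|W|\le\Gamma$ with $\Gamma\ge4r$, the saturation $r\tanh(x/r)$ has the same robustness bound as the hard clip and a polynomially smaller minimax risk for every $\alpha>1/2$.

## VI. Conclusion

We determined the minimax risk of clipped functional logistic regression, up to constants, for every Hölder exponent of the curves. The risk has transitions at $\alpha=1/2$ and $\alpha=1$, and a single SFP attains it throughout. The oscillating coefficients that make the training problem convex also make the model larger than its parametrization suggests.

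Our rates are worst case over the law of the curves, and the least favorable laws we construct for $\alpha<1$ depend on $n$. Sharp rates for specific processes, such as fractional Brownian motion, remain open. So do the dependence of the constants on $r$ and $R$, and the effect of corrupted training curves.

## Appendix A. Proof of Lemma 4

Let $k=q^L$. For each generation $l=0,\dots,L-1$, tile $[0,1]^2$ by a grid of rectangles $I\times J$ with $|I|=q^{l-3L}$ and $|J|=q^{-l}$. Each rectangle has area $v=q^{-3L}$, and there are $L/v$ of them in all. Let $\mathcal I$ collect the time intervals $I$ of all generations.

**The design.** A generation with time intervals of length $|I|$ contributes to (12) a function bounded by $c|I|^{1/2}$, with Lipschitz constant $2\pi c|I|^{-1/2}$. The lengths are geometric, so increments over a time $\eta$ are at most
$$
c\sum_l\min\big\{2q^{(l-3L)/2},\ 2\pi\eta\,q^{(3L-l)/2}\big\}\lesssim c\sqrt\eta.
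$$
Also, $\sum_lq^{(l-3L)/2}\le2/k$. For a small absolute constant $c$, the curves therefore lie in $\mathcal Z_{1/2}$ and stay in their cells.

**The slopes.** Give each rectangle a sign $\omega_{I\times J}$, and define
$$
\Pi_\omega(\tau,x)=\prod_{l=0}^{L-1}\Big(1+\sum_{I\times J\text{ of generation }l}\omega_{I\times J}\,h_I(\tau)h_J(x)\Big)\ge0.
$$
For fixed $\tau$, factor $l$ has mean one on each grid interval of length $q^{-l}$ and is constant on those of length $q^{-l-1}$. Integrating from the finest scale to the coarsest shows that $\int_0^1\Pi_\omega(\tau,x)\,dx=1$. Hence
$$
B_\omega(\tau,i)=\theta\int_{(i-1)/k}^1\Pi_\omega(\tau,x)\,dx
$$
satisfies (11).

**Recovering the signs.** Fix a rectangle $I\times J$ of generation $l$ and define
$$
T_{I\times J}(\omega)=\iint_{I\times J}\Pi_\omega(\tau,x)\,\Lambda_I(\tau)\,\Lambda_J(\lceil kx\rceil/k)\,d\tau\,dx.
$$
On this rectangle, factors of earlier generations do not depend on $x$, and factors of later generations do not depend on $\tau$. Thus, almost everywhere on $I\times J$,
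$$
\Pi_\omega(\tau,x)=p(\tau)\,\tilde p(x)\,\big[1+\omega_{I\times J}h_I(\tau)h_J(x)\big].
$$
By the same successive integration, $p\ge0$ has mean one on each of the $q$ equal subintervals of $I$, and $\tilde p\ge0$ has mean one on each of the $q$ equal subintervals of $J$.

The function $\Lambda_I$ varies by at most $2\pi/q=\pi/16$ on each subinterval. The $p$-weighted averages of $\Lambda_I$ and of $h_I\Lambda_I=|\Lambda_I|$ over $I$ are therefore within $\pi/16$ of $0$ and $2/\pi$, respectively. The same holds in the variable $x$, because $\lceil kx\rceil/k$ lies in the same closed subinterval of $J$ as $x$. It follows that
$$
\omega_{I\times J}\,T_{I\times J}(\omega)\ge v\Big[\Big(\frac2\pi-\frac\pi{16}\Big)^2-\Big(\frac\pi{16}\Big)^2\Big]=v\Big(\frac4{\pi^2}-\frac14\Big)>\frac v8. \tag{14}
$$

**Separation.** Suppose that $\omega$ and $\omega'$ differ at $I\times J$, and let $b_{I,i}$ be as in (13). Sum over the $k|J|$ indices $i$ with $[(i-1)/k,i/k]$ contained in the closure of $J$. Summation by parts gives
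$$
\sum_ib_{I,i}\Big[\Lambda_J\Big(\frac ik\Big)-\Lambda_J\Big(\frac{i-1}k\Big)\Big]=\theta\big[T_{I\times J}(\omega)-T_{I\times J}(\omega')\big].
$$
By (14), the right-hand side has magnitude at least $\theta v/4$. Each increment of $\Lambda_J$ has magnitude at most $2\pi/(k|J|)$. The Cauchy–Schwarz inequality then yields
$$
\frac{|I|}k\sum_ib_{I,i}^2\ge\frac{\theta^2v^2|I||J|}{64\pi^2}=\frac{\theta^2v^3}{64\pi^2}.
$$
Distinct rectangles involve disjoint sets of pairs $(I,i)$. If at least $L/(8v)$ signs differ, (13) therefore gives a squared distance $\gtrsim Lv^2$. The Varshamov–Gilbert bound completes the proof. ∎

## Appendix B. Proof of Theorem 3

**Upper bound.** Let $\xi_1,\dots,\xi_n$ be independent uniform signs. By (3), symmetrization, and the contraction principle [24],
$$
\mathbb E\|f_{\hat W}-f_W\|_P^2\lesssim\frac1n+\mathbb E\sup_{\|V\|_{L_0}\le s}\frac1n\sum_i\xi_if_V(Z_i). \tag{15}
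$$
Condition on the curves and put $M(\tau)=\sup_{w\in\mathbb R}\frac1n\sum_i\xi_i\rho[wZ_i(\tau)]$.

For fixed $\tau$, order the samples by decreasing $|Z_i(\tau)|$. For every $w$, the numbers $|\rho[wZ_i(\tau)]|$ are then non-increasing and lie in $[0,r]$. Summation by parts gives
$$
M(\tau)\le\frac rn\max_l\Big|\sum_{i\le l}\xi_i\operatorname{sign}Z_i(\tau)\Big|.
$$
The maximal form of Hoeffding's inequality implies $\Pr[M(\tau)>t]\le2e^{-nt^2/(2r^2)}$.

Since $\rho(0)=0$, the supremum in (15) is at most $st+\int_0^1[M(\tau)-t]_+\,d\tau$ for every $t>0$. Taking $t=r\sqrt{2\log(e/s)/n}$ bounds its expectation by a constant times $s\sqrt{\log(e/s)/n}$. This absorbs the term $1/n$ when $n\ge s^{-2}$. Moreover, all scores are bounded by $rs$, so the risk is always at most $4r^2s^2$. Together these give the upper bound.

**Lower bound.** Let $L=\lceil\log_2(2/s)\rceil$, let $k$ be the least odd integer with $k\ge s\sqrt{n/L}$, and let $d=Lk$. Let $P$ be uniform on the curves $\zeta_i(\tau)=\delta\sin(2^i\pi\tau)$, $i=1,\dots,d$, where $\delta>0$ is small enough that all of them lie in $\mathcal Z_\alpha$. Under Lebesgue measure, their signs are independent and uniform.

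Divide the indices into $L$ blocks of size $k$. For $\omega\in\{\pm1\}^d$, let $\mathcal S_\omega$ be the set of times at which the sum of $\omega_i\operatorname{sign}\zeta_i(\tau)$ is positive in every block. It has measure $2^{-L}\in(s/4,s/2]$. Let $W=K\,\mathbb I(\tau\in\mathcal S_\omega)$. As $K\to\infty$,
$$
f_W(\zeta_i)\to r\int_{\mathcal S_\omega}\operatorname{sign}\zeta_i\,d\tau=\beta\omega_i,\qquad\beta=\frac{r2^{-L}}k\,\mathbb E|\xi_1+\dots+\xi_k|\asymp\frac s{\sqrt k}.
$$
The sample space is finite and estimators may be truncated to $[-r,r]$. A lower bound for these limiting scores is therefore also a lower bound for $\mathsf R_n(\alpha,\infty,s)$.

Two sign vectors that differ in one place give sample laws with KL divergence at most $n\beta^2/(2d)\lesssim ns^2/(Lk^2)\le1$. When these divergences are bounded, Assouad's lemma [26, Thm. 2.12] shows that every estimator misses, for some $\omega$, a constant fraction of the signs in expectation. The risk is thus
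$$
\gtrsim\beta^2\asymp\frac{s^2}k\asymp\min\Big\{s^2,\ s\sqrt{L/n}\Big\}.
$$
Since $L\asymp\log(e/s)$, this matches the upper bound. ∎
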